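# Dictionary LASSO: The Price of the Condition Number under Gaussian and Optimal Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal $\theta^*\in\mathbb R^p$ is observed through $c=\Phi\theta^*+\epsilon\in\mathbb R^n$. The vector $D\theta^*$ has at most $s$ nonzero entries, where the dictionary $D\in\mathbb R^{m\times p}$ has condition number $\kappa$. How much does $\kappa$ cost the dictionary LASSO
$$\min_\theta\ \tfrac12\|\Phi\theta-c\|^2+\lambda\|D\theta\|_1\ ?$$
Liu, Yuan and Ye bounded its squared error by a multiple of $\kappa^4s\log p/n$ for Gaussian $\Phi$. We show that the exponent of $\kappa$ can be lowered to 2 for Gaussian $\Phi$, to 1 for the best $\Phi$ of the same energy, and no further in either case. Specifically, 1) in the noiseless case we find the worst Gaussian phase transition over all dictionaries of given rank and condition number, to within three measurements, and it does not involve $m$; 2) in the noisy case we find the corresponding error with its leading constant; and 3) in high dimension, every dictionary with a small kernel admits a measurement matrix with squared error $O(\kappa s\log p/n)$, while for some dictionaries every measurement matrix gives at least a multiple of $\kappa s/n$. The Gaussian results come from a theorem about arbitrary convex regularizers: among linear maps with a given condition number, stretching a single direction is the worst, up to one measurement.

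## 1 Introduction

Many signals become sparse only after a linear transformation $D$. The usual convex estimator for such a signal is the dictionary LASSO,
$$\hat\theta\in\arg\min_\theta\ \tfrac12\|\Phi\theta-c\|^2+\lambda\|D\theta\|_1, \tag{1}$$
whose noiseless form is
$$\min_\theta\ \|D\theta\|_1\quad\text{s.t.}\quad\Phi\theta=c. \tag{2}$$
The LASSO, the fused LASSO and total variation on a graph are examples.

Liu, Yuan and Ye (2013) analyzed (1) for general $D$ through its condition number $\kappa$. Suppose that $\Phi$ is Gaussian, $m$ is polynomial in $p$, and the kernel of $D$ is small. Their analysis gives noiseless recovery from $O(\kappa^2s\log(ep/s))$ measurements, and squared error $O(\kappa^4s\log p/n)$ at unit noise level. Their simulations show the error growing with $\kappa$. This leaves two questions:

- What is the true dependence on $\kappa$ when $\Phi$ is Gaussian?
- Is that dependence caused by the Gaussian matrix, or does it persist for a matrix designed for $D$?

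We answer the first question including constants, and the second up to a factor $\log p$. A designed matrix removes one of the two powers of $\kappa$ that Gaussian measurements incur. No matrix removes the other.

### 1.1 Notations and Assumptions

Let $r$ be the rank of $D$, and assume $1\le s<r$. The condition number of $D$ is the ratio of its largest singular value to its smallest nonzero one, $\sigma_{\min}(D)$. Throughout, $\kappa$ is an upper bound for this ratio. Write $f(\theta)=\|D\theta\|_1$ and $h=\hat\theta-\theta^*$. Let $T_0$ be the support of $D\theta^*$, with $|T_0|\le s$. The rows of $D$ indexed by $S$ form $D_S$.

A Gaussian matrix has independent $\mathcal N(0,1)$ entries. We write $g$ for a standard Gaussian vector and $\xi$ for a standard Gaussian scalar. For a random vector $Y$, put $\bar Y=Y-\mathbb EY$. The symbols $C,c_0$ denote positive absolute constants whose values may change.

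For a nonempty closed convex set $K$, let $\Pi_K$ be the projection onto $K$ and put
$$F(K)=\mathbb E\operatorname{dist}^2(g,K).$$
The statistical dimension of a closed convex cone $\mathcal C$ with polar $\mathcal C^\circ$ is $\delta(\mathcal C)=\mathbb E\|\Pi_{\mathcal C}g\|^2=F(\mathcal C^\circ)$. We write $\delta(D,\theta^*)$ for the statistical dimension of the descent cone
$$\{x:\langle v,x\rangle\le0\text{ for all }v\in\partial f(\theta^*)\}.$$
When $\epsilon=0$, the signal is the unique solution of (2) exactly when this cone meets $\ker\Phi$ only at zero. For Gaussian $\Phi$, this event has a phase transition at $n=\delta(D,\theta^*)$ (Amelunxen et al., 2014).

### 1.2 Related Work

Candès et al. (2011) treated tight frames. For general frames, Kabanava and Rauhut (2015) showed that about $2\kappa^2s\log(em/s)$ Gaussian measurements recover a fixed signal. Kabanava, Rauhut and Zhang (2015) and Genzel, Kutyniok and März (2021) gave upper bounds depending on finer features of $D$ and $\theta^*$. The clipped subgradient in our Lemma 1 comes from this line of work.

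Closest to Section 2 are the inequalities of Amelunxen, Lotz and Walvin (2020). For a cone $\mathcal C\subset\mathbb R^d$ and a map $T$ with condition number $\kappa$, they give
$$\delta(T\mathcal C)\le\min\{\kappa^2\delta(\mathcal C),\ \kappa^{-2}\delta(\mathcal C)+(1-\kappa^{-2})d\}. \tag{3}$$
We determine the supremum of the left side to within one, for every cone. The proof uses Gaussian interpolation. Mourtada (2023) proved a related comparison for the Wills functional.

Our extremal dictionary for Gaussian $\Phi$ gives a weighted $\ell_1$ norm, whose asymptotic threshold is well understood (Khajehnejad et al., 2011). What is new is that no dictionary is worse, however redundant it is.

The link between noiseless thresholds and noisy errors is known (Donoho, Maleki and Montanari, 2011; Oymak, Thrampoulidis and Hassibi, 2013). So is the use of large signals to expose the bias of convex estimators (Bellec, 2018). For invertible $D$, the upper order $\kappa^2s\log p/n$ also follows from LASSO prediction bounds (Bickel, Ritov and Tsybakov, 2009).

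Needell and Ward (2013) adapted measurements to total variation. Candès and Davenport (2013) proved a lower bound of order $s\log(p/s)/n$ for $D=I$, under the energy constraint that we use. Kelner et al. (2021) fixed the distribution of the measurements and optimized the $\ell_1$ penalty, which is the reverse of our problem. We know of no earlier determination of the power of $\kappa$ under optimal measurements. Our construction enforces a version of the quotient property of Wojtaszczyk (2010). Our lower bound uses a blockwise form of the degrees-of-freedom identity of Zou, Hastie and Tibshirani (2007).

### 1.3 Organization

Section 2 reduces the effect of conditioning to a single direction. Section 3 treats Gaussian measurements, first without and then with noise. Section 4 treats optimal measurements, and Section 5 concludes. The proofs are in the appendices.

## 2 Simplification

For a nonempty closed convex set $K\subset\mathbb R^d$, define
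$$F_\kappa(K)=\min_Y\ \big\{\mathbb E\|g-\bar Y\|^2+\kappa^2\|\mathbb EY\|^2\big\}, \tag{4}$$
where $Y=Y(g)$ is square integrable and takes values in $K$. Note that $F_1=F$, and that $\kappa$ multiplies only the mean of $Y$.

**Theorem 1.** *Every $B\in\mathbb R^{d\times d}$ with singular values in $[1,\kappa]$ satisfies $F(BK)\le F_\kappa(K)$. Conversely, there is a unit vector $u$ such that $B=I+(\kappa-1)uu^T$ satisfies*
$$F(BK)\ge F_\kappa(K)-\frac{\kappa-1}{\kappa+1}.$$

For a cone, $(T\mathcal C)^\circ=T^{-T}\mathcal C^\circ$ and the scale of $T$ is irrelevant. Hence the supremum of $\delta(T\mathcal C)$ over maps with condition number at most $\kappa$ lies between $F_\kappa(\mathcal C^\circ)-1$ and $F_\kappa(\mathcal C^\circ)$. This applies to the descent cones of any convex regularizer. It also gives the sharp form of (3).

**Corollary 1.** *Let $\mathcal C\subsetneq\mathbb R^d$ be a closed convex cone, and let $T$ be invertible with condition number at most $\kappa$. Then*
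$$\frac{\delta(T\mathcal C)}{d-\delta(T\mathcal C)}\le\kappa^2\,\frac{\delta(\mathcal C)}{d-\delta(\mathcal C)}.$$

A circular cone of angle $\alpha$ has $\delta=d\sin^2\alpha+O(1)$ (Amelunxen et al., 2014). Shrinking its axis by a factor $\kappa$ multiplies $\tan\alpha$ by $\kappa$. So Corollary 1 is asymptotically attained at every value of $\delta/d$.

Now take the compact SVD $D=U\Sigma V^T$, scaled so that $\sigma_{\min}(D)=1$. For $\tau>0$, put $K=\tau U^T\partial\|\cdot\|_1(D\theta^*)\subset\mathbb R^r$. Then $\tau\partial f(\theta^*)=V\Sigma K$, and Theorem 1 gives
$$F(\tau\partial f(\theta^*))=p-r+F(\Sigma K)\le p-r+F_\kappa(K). \tag{5}$$
Only the matrix $U$, which has orthonormal columns, remains on the right.

## 3 Main Results

Let $\psi(\tau)=\mathbb E(|\xi|-\tau)_+^2$. Define
$$N=p-r+\min_{\tau\ge0}\ \big\{s(1+\kappa^2\tau^2)+(r-s)\psi(\tau)\big\}, \tag{6}$$
and let $\tau_*>0$ be the minimizer. For $\kappa=1$ and $r=p$, this is the Donoho–Tanner threshold. Since $\psi(\tau)=e^{-(1+o(1))\tau^2/2}$,
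$$N=p-r+(2+o(1))\,\kappa^2s\log\frac r{\kappa^2s}\qquad\text{as }\kappa^2s/r\to0. \tag{7}$$

**Lemma 1.** *If $\sigma_{\min}(D)=1$, then $F(\tau_*\partial f(\theta^*))\le N$, whatever the value of $m$.*

The extremal example is
$$D_\kappa=\big[\operatorname{diag}(\kappa I_s,I_{r-s}),\ 0\big]\in\mathbb R^{r\times p},\qquad\theta_M=M(e_1+\dots+e_s),\quad M>0.$$
In this section $\Phi$ is Gaussian and $\theta^*$ is fixed in advance.

### 3.1 Noiseless Case $\epsilon=0$

**Theorem 2.** *Every dictionary of rank $r$ and condition number at most $\kappa$ satisfies $\delta(D,\theta^*)\le N$ whenever $\|D\theta^*\|_0\le s$. Moreover, $\delta(D_\kappa,\theta_M)\ge N-3$. Consequently, for $t>0$:*

1. *If $\sqrt{n-1}\ge\sqrt N+t$, then $\theta^*$ is the unique solution of (2) with probability at least $1-e^{-t^2/2}$.*
2. *If $n\le N-3-t$, then for $(D_\kappa,\theta_M)$ this probability is at most $4e^{-c_0t^2/(N+t)}$.*

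Thus the factor $\kappa^2$ in the noiseless bound of Liu, Yuan and Ye is necessary. For a fixed signal, their assumption that $m$ is polynomial in $p$ can be dropped.

As an illustration, take $r=p$, $s=0.05p$ and $\kappa=2$. Then $N\approx0.39p$. Inequality (3) gives about $0.80p$ for square $D$, and the bound of Kabanava and Rauhut exceeds $p$.

### 3.2 Noisy Case $\epsilon\ne0$

**Theorem 3.** *Fix $\epsilon\neq0$, a bound $E\ge\|\epsilon\|$, and $\eta,t>0$. Put*
$$w=\sqrt N+t,\qquad w'=(1+1/\eta)w,\qquad\lambda_*=(1+\eta)\tau_*E/\sigma_{\min}(D).$$

1. *If $\sqrt{n-1}>w'$ and $\lambda=\lambda_*$, then with probability at least $1-3e^{-t^2/2}$ every solution of (1) satisfies*
$$\|h\|\le\frac{(1+\eta)Ew}{(\sqrt{n-1}-w')^2}.$$
2. *For $(D_\kappa,\theta_M)$, with probability at least $1-4e^{-t^2/2}$, every solution for every $\lambda\ge\lambda_*$ satisfies*
$$\|h\|\ge\min\Big\{M,\ \frac{\|\epsilon\|(\sqrt N-2-t)}{(\sqrt n+w')^2}\Big\}.$$
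*On the same event, this holds for every $\lambda>0$ with $\sqrt p+t$ in place of $w'$.*
3. *Suppose instead that $\epsilon\sim\mathcal N(0,\Delta^2I)$ is independent of $\Phi$, and that $2n\le r-s$. For $(D_\kappa,\theta_M)$, each fixed $\lambda>0$ and each $0<\alpha\le M$,*
$$\mathbb P(\|h\|<\alpha)\le e^{-n/100}+C\,\frac{1+n\alpha^2/\Delta^2}{\kappa^2s\log(e(r-s)/n)}.$$

Suppose that $\|\epsilon\|=(1+o(1))\Delta\sqrt n$, that $N\to\infty$ and that $N=o(n)$. Take $E=(1+o(1))\Delta\sqrt n$, and let $\eta\to0$ and $t\to\infty$ slowly. With probability tending to one, the worst squared error at $\lambda_*$ is then
$$(1+o(1))\,\Delta^2N/n.$$
No larger $\lambda$ does better, and no $\lambda$ at all does better if $p=o(n)$. If $r=p$ and $n\le p^{0.99}$, part 3 shows that any fixed $\lambda$ gains at most a constant factor. In view of (7), the correct power in the squared error is $\kappa^2$.

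## 4 The Best Measurement Matrix for $D$

Now let $\epsilon\sim\mathcal N(0,\Delta^2I_n)$, and allow $\Phi$ and $\lambda$ to depend on $D$, $s$ and $\Delta$. We require $\|\Phi\|_F^2\le np$, which is the expected energy of a Gaussian matrix. Define
$$R(D)=\inf_{\|\Phi\|_F^2\le np}\ \inf_{\lambda>0}\ \sup_{\|D\theta^*\|_0\le s}\ \mathbb E\sup_{\hat\theta}\|\hat\theta-\theta^*\|^2,$$
where the last supremum is over the solutions of (1).

**Theorem 4.** *Let $D$ have any number of rows, condition number at most $\kappa$, and $p-r\le s$. If $n\ge C\kappa s\log p$ and $p\ge C\kappa^3s^2\log^2p$, then*
$$R(D)\le C\Delta^2\,\frac{\kappa s\log p}{n}.$$
*If the rows of $D$ are linearly independent, the condition on $p$ can be weakened to $p\ge C\kappa^3s\log^2p$.*

The matrix has two blocks. A short block measures $D\theta$, and must be attenuated by a factor $\kappa$ to respect the energy budget. A block $\kappa$ times longer measures $\theta$. The attenuated block calls for a value of $\lambda$ that is $\kappa$ times smaller than usual, and at this value the estimator fits the noise. We therefore add to $\Phi$ a component through which the noise can be fitted with a small penalty.

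**Theorem 5.** *For every $\kappa\ge C$ and $p\ge\kappa s$, there is an invertible $D\in\mathbb R^{p\times p}$ with condition number at most $\kappa$ such that, for every $n$,*
$$R(D)\ge c_0\Delta^2\,\frac{\kappa s}{n}.$$

In this example, each component of the signal has a cheaper substitute that uses about $\kappa$ coefficients. Whatever $\Phi$ is, the estimator misses the true component with constant probability. It then incurs either a large bias or the variance of about $\kappa$ active coefficients.

For instance, let $s=p^a$ and $\kappa=p^b$, with $b>0$ and $2a+3b<1$, and let $n\ge C\kappa s\log p$. The supremum of $R(D)$ over the dictionaries of Theorem 4 is then $\kappa^{1+o(1)}\Delta^2s/n$.

## 5 Conclusion and Future Work

The squared error of the dictionary LASSO grows, in the worst case, like $\kappa^2$ under Gaussian measurements and like $\kappa$ under the best measurements of equal energy. In the Gaussian case, formula (6) gives both the worst phase transition and the leading constant of the error.

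Several points remain open. Theorems 4 and 5 differ by a factor $\log p$. Theorem 4 needs $p$ to be large, and it constrains the total energy of $\Phi$ rather than each column. Finally, the constants in Section 3 concern a fixed signal, and we have not determined them for simultaneous recovery of all signals.

## Appendix A. Proofs of Theorem 1 and Corollary 1

We use two standard facts.

**(F1)** The projection onto a closed convex set is the 1-Lipschitz gradient of a convex function. Its Jacobian $J$ exists almost everywhere, is symmetric, and satisfies $0\preceq J\preceq I$.

**(F2)** A Lipschitz function $\phi$ satisfies $\mathbb E[g\phi(g)]=\mathbb E\nabla\phi(g)$ and $\operatorname{Var}\phi(g)\le\mathbb E\|\nabla\phi(g)\|^2$. If it is 1-Lipschitz, then $\mathbb P(\phi(g)>\mathbb E\phi(g)+t)\le e^{-t^2/2}$.

**Proof of Theorem 1.** By polar decomposition and rotation invariance, we may assume that $B$ is symmetric with $I\preceq B\preceq\kappa I$. For $t\in[0,1]$, put $B_t=I+t(B-I)$ and
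$$\mathcal E_t(Y)=\mathbb E\|g-B_t\bar Y\|^2+\kappa^2\|\mathbb EY\|^2,\qquad\Lambda(t)=\min_Y\mathcal E_t(Y).$$
The admissible $Y$ form a closed convex subset of $L^2$, and $\mathcal E_t$ is continuous and strongly convex. So a minimizer $Y_t$ exists. Comparison with a constant $Y$ bounds $Y_t$ in $L^2$ uniformly in $t$, and therefore $\Lambda$ is Lipschitz.

We have $\Lambda(0)=F_\kappa(K)$ and $F(BK)\le\mathbb E\|g-BY_1\|^2\le\Lambda(1)$. It remains to show that $\Lambda$ is nonincreasing.

Fix $t$, and put $Z=B_tY_t$ and $b=\mathbb EZ-\kappa^2B_t^{-1}\mathbb EY_t$. Since $g-\bar Z$ is centered, the optimality of $Y_t$ gives
$$\mathbb E\langle g+b-Z,\ Z'-Z\rangle\le0$$
for every square integrable $Z'$ with values in $B_tK$. Take $Z'=\Pi_{B_tK}(g+b)$, and add the projection inequality $\langle g+b-Z',Z-Z'\rangle\le0$. This gives $\mathbb E\|Z'-Z\|^2\le0$, so
$$Z=\Pi_{B_tK}(g+b). \tag{8}$$

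Let $J$ be the Jacobian of this map. By (F1) and (F2), $\mathbb E[\bar Zg^T]=\mathbb EJ$ and $\operatorname{Cov}Z\preceq\mathbb EJ^2\preceq\mathbb EJ$. Therefore
$$\frac{d}{dt'}\mathcal E_{t'}(Y_t)\Big|_{t'=t}=-2\operatorname{tr}\big[(B-I)B_t^{-1}(\mathbb EJ-\operatorname{Cov}Z)\big]\le0,$$
because $(B-I)B_t^{-1}$ is symmetric and positive semidefinite. We have $\Lambda(t')\le\mathcal E_{t'}(Y_t)$, with equality at $t'=t$. Hence $\Lambda'\le0$ wherever the derivative exists, which proves the upper bound.

For the converse, let $Y=Y_0$, $\mu=\mathbb EY$ and $G=g-\bar Y$. Put $X=G-\kappa^2\mu$. At $t=0$ we have $X=g+b-Y$, so (8) gives $\langle X,y\rangle\le\langle X,Y\rangle$ for all $y\in K$.

Choose a unit vector $u$ with $\mu\in\mathbb Ru$, and let $B=I+(\kappa-1)uu^T$. For $y\in K$, we have $\|g-By\|^2\ge2\langle g-By,B^{-1}X\rangle-\|B^{-1}X\|^2$. Thus
$$\operatorname{dist}^2(g,BK)\ge2\langle g,B^{-1}X\rangle-2\langle Y,X\rangle-\|B^{-1}X\|^2.$$
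Write $g_u=\langle g,u\rangle$ and $G_u=\langle G,u\rangle$. The three terms have expectations
$$\begin{aligned}
\mathbb E\langle g,B^{-1}X\rangle&=\mathbb E\langle g,G\rangle-(1-\kappa^{-1})\,\mathbb Eg_uG_u,\\
\mathbb E\langle Y,X\rangle&=\mathbb E\langle g,G\rangle-\mathbb E\|G\|^2-\kappa^2\|\mu\|^2,\\
\mathbb E\|B^{-1}X\|^2&=\mathbb E\|G\|^2-(1-\kappa^{-2})\,\mathbb EG_u^2+\kappa^2\|\mu\|^2.
\end{aligned}$$
Combining them and completing the square in $G_u$, we obtain
$$F(BK)\ge F_\kappa(K)+\mathbb E\big[(1-\kappa^{-2})G_u^2-2(1-\kappa^{-1})g_uG_u\big]\ge F_\kappa(K)-\frac{\kappa-1}{\kappa+1}.\qquad\square$$

**Proof of Corollary 1.** Write $\delta=\delta(\mathcal C)$ and $\delta^\circ=d-\delta$. The vectors $X=\Pi_{\mathcal C}g$ and $Y=\Pi_{\mathcal C^\circ}g$ are orthogonal and sum to $g$. Hence $d\,\mathbb EY=\mathbb E[\delta Y-\delta^\circ X]$, and Jensen's inequality gives $\|\mathbb EY\|^2\le\delta\delta^\circ/d$. Inserting $tY$ into (4), we get
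$$\delta(T\mathcal C)\le\min_{t\ge0}\Big\{d-2t\delta^\circ+t^2\delta^\circ\Big(1+\frac{(\kappa^2-1)\delta}d\Big)\Big\}=\frac{\kappa^2\delta d}{\delta^\circ+\kappa^2\delta}.$$
This rearranges to the claim. $\square$

## Appendix B. Proofs of Lemma 1, Theorem 2 and Theorem 3

We use three published results about a Gaussian matrix $\Phi$ with $n$ rows.

**(F3)** (Gordon, 1988, with Gaussian concentration.) Let $T$ be a subset of the unit sphere with $\mathbb E\sup_{x\in T}\langle g,x\rangle\le a$. Each of the following bounds holds with probability at least $1-e^{-t^2/2}$:
$$\inf_{x\in T}\|\Phi x\|>\sqrt{n-1}-a-t,\qquad\sup_{x\in T}\|\Phi x\|\le\sqrt n+a+t.$$

**(F4)** (Amelunxen et al., 2014, Theorem 7.1.) If $n\le\delta(\mathcal C)-t$, then $\mathbb P(\ker\Phi\cap\mathcal C=\{0\})\le4e^{-c_0t^2/(\delta(\mathcal C)+t)}$.

**(F5)** (Foucart and Rauhut, 2013, Theorem 11.19, in dual form.) If $\Phi$ has $q\ge2n$ columns, then with probability at least $1-e^{-n/100}$, every $\nu$ satisfies $\|\nu\|^2\le C\|\Phi^T\nu\|_\infty^2/\log(eq/n)$.

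**Proof of Lemma 1.** Take $\tau=\tau_*$ and use (5), with $g\in\mathbb R^r$. Let $a_i$ be the squared norm of row $i$ of $U$, so that $a_i\le1$ and $\sum_ia_i=r$.

For $i\in T_0$, put $z_i=\tau\operatorname{sign}(D\theta^*)_i$. For the other $i$, let $z_i$ be $(Ug)_i$ clipped to $[-\tau,\tau]$. Then $Y=U^Tz$ lies in $K$. The clipped entries are centered, so $\|\mathbb EY\|^2\le\tau^2s$.

Next, $g-\bar Y=U^T(Ug-\bar z)$, and
$$\mathbb E(\sqrt a\,|\xi|-\tau)_+^2\le a\psi(\tau)\qquad\text{for }0\le a\le1. \tag{9}$$
Since $\psi\le1$, it follows that
$$\mathbb E\|g-\bar Y\|^2\le\sum_{i\in T_0}a_i+\psi(\tau)\sum_{i\notin T_0}a_i\le s+(r-s)\psi(\tau).$$
Inserting this $Y$ into (4) proves the lemma. $\square$

**Proof of Theorem 2.** Rescale so that $\sigma_{\min}(D)=1$. The set $\tau_*\partial f(\theta^*)$ lies in the polar of the descent cone, so Lemma 1 gives $\delta(D,\theta^*)\le N$.

The descent cone of $(D_\kappa,\theta_M)$ is
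$$\mathcal C=\Big\{x:\ \kappa\sqrt s\,\langle u,x\rangle+\sum_{s<i\le r}|x_i|\le0\Big\},\qquad u=\frac{e_1+\dots+e_s}{\sqrt s}.$$
Let $\mathcal L$ be the orthogonal complement of $u,e_{s+1},\dots,e_r$. It has dimension $p-r+s-1$. Write $\tau=\tau_*$, $\psi=\psi(\tau)$ and $\chi=\mathbb E(|\xi|-\tau)_+$. The optimality condition in (6) is $\kappa^2s\tau=(r-s)\chi$.

We define a random vector $X\in\mathcal C$. For $s<i\le r$, put $X_i=\operatorname{sign}(g_i)(|g_i|-\tau)_+$, and let $H=\sum_{s<i\le r}|X_i|$. Let $X$ agree with $g$ on $\mathcal L$, and put $\langle u,X\rangle=-H/(\kappa\sqrt s)$.

The variable $H$ is independent of $\langle u,g\rangle$, and $\mathbb EH^2\le(\kappa^2s\tau)^2+(r-s)\psi$. Hence
$$\begin{aligned}
\delta(\mathcal C)\ge\mathbb E\big[2\langle g,X\rangle-\|X\|^2\big]&=p-r+s-1+(r-s)(\psi+2\tau\chi)-\frac{\mathbb EH^2}{\kappa^2s}\\
&\ge N-1-\tau\psi/\chi.
\end{aligned}$$
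Gaussian integration by parts gives $\tau\psi\le\mathbb E\big[|\xi|(|\xi|-\tau)_+^2\big]=2\chi$. Thus $\delta(\mathcal C)\ge N-3$. The two probability statements follow from (F3) and (F4). $\square$

**Proof of Theorem 3.** Rescale so that $\sigma_{\min}(D)=1$. Put $K=\tau_*\partial f(\theta^*)$ and $\phi(x)=\max_{v\in K}\langle v,x\rangle$. For all $z$ and $x$,
$$\langle z,x\rangle\le\phi(x)+\operatorname{dist}(z,K)\,\|x\|. \tag{10}$$
The optimality condition for (1) is $\Phi^T(\epsilon-\Phi h)\in\lambda\partial f(\hat\theta)$. With $g'=\Phi^T\epsilon/E$, the monotonicity of $\partial f$ gives
$$\|\Phi h\|^2\le E\langle g',h\rangle-(\lambda/\tau_*)\,\phi(h). \tag{11}$$

The vector $g'$ is standard Gaussian times a scalar of size at most one. By Jensen's inequality, Lemma 1 and (F2), each of the bounds
$$\operatorname{dist}(g',K)\le w,\qquad\operatorname{dist}\big(g'/(1+\eta),K\big)\le w \tag{12}$$
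holds with probability at least $1-e^{-t^2/2}$.

Assume the first bound, and let $\lambda\ge\lambda_*$. Then (10) and (11) place $h$ in the deterministic cone
$$\mathcal C'=\{x:\ \eta\,\phi(x)\le w\|x\|\}.$$
By (10) and Lemma 1, (F3) applies to the unit vectors of $\mathcal C'$ with $a=\sqrt N+w/\eta=w'-t$.

*Part 1.* By (F3), (10), (11) and the second bound in (12),
$$(\sqrt{n-1}-w')^2\|h\|^2\le\|\Phi h\|^2\le(1+\eta)Ew\|h\|.$$

*Part 2.* Let $\mathcal C,u,\mathcal L$ be as in the proof of Theorem 2, and put $g=\Phi^T\epsilon/\|\epsilon\|$. Theorem 2 and (F2) give $\|\Pi_{\mathcal C}g\|\ge\sqrt N-2-t$ with probability at least $1-e^{-t^2/2}$. We may assume that this lower bound is positive. Let $v=\Pi_{\mathcal C}g/\|\Pi_{\mathcal C}g\|$.

If $\|h\|<M$, the first $s$ entries of $\hat\theta$ are positive. Then $\partial f(\hat\theta)\subset\partial f(\theta_M)\subset\mathcal C^\circ$, so $\langle\Phi^T(\epsilon-\Phi h),v\rangle\le0$. Therefore
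$$\|\epsilon\|\,\|\Pi_{\mathcal C}g\|\le\|\Phi h\|\,\|\Phi v\|.$$
For $\lambda\ge\lambda_*$, both $h$ and $v$ lie in $\mathcal C'$, and (F3) bounds the right side by $(\sqrt n+w')^2\|h\|$. For arbitrary $\lambda$, apply (F3) to the whole sphere.

*Part 3.* Put $a=\Phi u$ and
$$P=\{\nu:\ \nu\perp\Phi\mathcal L,\ \ |\langle\Phi e_i,\nu\rangle|\le1\text{ for }s<i\le r\}.$$
The objects $a$, $P$ and $\epsilon$ are independent. Define $\nu_x=\Pi_P((\epsilon+xa)/\lambda)$ for real $x$.

Suppose that $\|h\|<\alpha$, and take $x=-\langle u,h\rangle$. The optimality condition gives $(\epsilon-\Phi h)/\lambda=\nu_x$ and $\langle a,\nu_x\rangle=\kappa\sqrt s$. Projections are monotone and $x<\alpha$, so $\langle a,\nu_\alpha\rangle\ge\kappa\sqrt s$.

Given $z=\epsilon+\alpha a$, the vector $a$ is Gaussian with mean $\alpha z/(\Delta^2+\alpha^2)$ and covariance at most $I$. Hence
$$\mathbb E\big[\langle a,\nu_\alpha\rangle^2\mid P\big]\le(1+n\alpha^2/\Delta^2)\sup_{\nu\in P}\|\nu\|^2.$$
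Apply (F5) to columns $s+1,\dots,r$, and conclude by Markov's inequality. $\square$

## Appendix C. Proofs of Theorem 4 and Theorem 5

We use three more published results.

**(F6)** (Plan and Vershynin, 2014, Lemma 2.1.) If $G$ is Gaussian with $k$ rows and $T$ is bounded, then
$$\mathbb E\sup_{x\in T}\Big|\frac{\|Gx\|_1}k-\sqrt{\tfrac2\pi}\,\|x\|\Big|\le\frac4{\sqrt k}\,\mathbb E\sup_{x\in T}|\langle g,x\rangle|.$$

**(F7)** (Bourgain–Tzafriri restricted invertibility, from Spielman and Srivastava, 2012, Theorem 2.) An $L\times L$ orthogonal projection of rank $d$ has a principal submatrix of size $\lfloor d/4\rfloor$ whose eigenvalues are at least $d/(4L)$.

**(F8)** (Tibshirani, 2013, Lemmas 3 and 4.) For almost every matrix $X$, the problem $\min_\beta\frac12\|X\beta-c\|^2+\lambda\|\beta\|_1$ has a unique solution for all $c$ and all $\lambda>0$.

For Theorem 4, rescale so that $\sigma_{\min}(D)=1$, and round $\kappa$ up to an integer. Let $k=\lceil C_1s\log p\rceil$, where $C_1$ is a large absolute constant.

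**Lemma 2.** *For every set $J$ of rows of $D$, there are matrices $\Psi_0\in\mathbb R^{k\times p}$ and $\Psi_1\in\mathbb R^{\kappa k\times p}$ such that, for all $x$,*
$$\sqrt s\,\|D_Jx\|\le\|\Psi_0x\|_1+\frac{f(x)}{20},\qquad\sqrt{\kappa s}\,\|x\|\le\|\Psi_1x\|_1+\frac{f(x)}{20}.$$
*They satisfy $\|\Psi_0\|_F^2\le20s\|D_J\|_F^2/k$ and $\|\Psi_1\|_F^2\le20sp/k$.*

*Proof.* Consider a centered Gaussian vector whose variances are at most one and sum to at most $p$. By (9), its expected maximum norm is at most $\tau+\sqrt{p\psi(\tau)}$ for every $\tau\ge0$. Since $\psi(\tau)\le e^{-\tau^2/2}$, this expectation is at most $\sqrt{2\log p}+1$.

This bound applies to $UU^Tg$ and to $U\Sigma^{-1}V^Tg$. Moreover,
$$|\langle g,Dx\rangle|\le\|UU^Tg\|_\infty f(x),\qquad|\langle g,x\rangle|\le\|U\Sigma^{-1}V^Tg\|_\infty f(x)+\|\Pi_{\ker D}\,g\|\,\|x\|.$$
It follows that $\mathbb E\sup_{y\in T}|\langle g,y\rangle|\le\sqrt{2\log p}+2$ for each of the sets
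$$T=\{D_Jx:\ f(x)\le1\},\qquad T=\{x:\ f(x)+\sqrt s\,\|x\|\le1\}.$$
For the first set, deleting coordinates does not increase the expectation, by Jensen's inequality. For the second, we used $p-r\le s$.

Take Gaussian matrices $G_0,G_1$ with $k$ and $\kappa k$ rows, and put
$$\Psi_0=\frac{2\sqrt s}{k}\,G_0D_J,\qquad\Psi_1=\frac{2\sqrt{\kappa s}}{\kappa k}\,G_1.$$
By Markov's inequality, for some realization both suprema in (F6) and both squared Frobenius norms are at most five times their expectations. This gives the Frobenius bounds. For large $C_1$, homogeneity also gives
$$\tfrac32\sqrt s\,\|D_Jx\|\le\|\Psi_0x\|_1+\frac{f(x)}{20},\qquad\tfrac32\sqrt{\kappa s}\,\|x\|\le\|\Psi_1x\|_1+\frac{f(x)+\sqrt s\,\|x\|}{20}.$$
These imply the two remaining inequalities. $\square$

For $z=(z_0,z_1)\in\mathbb R^k\times\mathbb R^{\kappa k}$ and $\rho\ge1$, write $|z|_\rho=\rho\|z_0\|_1+\|z_1\|_1$. Also put
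$$\omega(x)=\max_{|S|\le s}\|D_Sx\|_1+\sqrt{\kappa s}\,\|x\|.$$

**Lemma 3.** *Under the assumptions of Theorem 4, there are $A\in\mathbb R^{(k+\kappa k)\times p}$ and $\rho\in\{1,\kappa\}$ with the following properties.*

- *(a) $\omega(x)\le|Ax|_\rho+f(x)/5$ for all $x$.*
- *(b) $\|A\|_F^2\le Csp/k$.*
- *(c) Either $\rho=1$, or every $z$ equals $Ax$ for some $x$ with $f(x)^2\le C\kappa k\,(\kappa\|z_0\|^2+\|z_1\|^2)$.*

*Proof.* Call a set $S$ of at most $s$ rows *heavy* if $\|D_Sx\|_1>f(x)/10$ for some $x$. Let $L=12800\kappa k$.

*Case 1: there are no $L$ pairwise disjoint heavy sets.* Let $J$ be the union of a maximal disjoint family of heavy sets. If $|S|\le s$, then $S\setminus J$ is not heavy, so
$$\|D_Sx\|_1\le\sqrt s\,\|D_Jx\|+f(x)/10.$$
Also $\|D_J\|_F^2\le\kappa^2sL\le Cp$. Let $A$ consist of the two blocks from Lemma 2, and take $\rho=1$.

*Case 2: there are pairwise disjoint heavy sets $S_1,\dots,S_L$.* Choose $x_j$ with $f(x_j)=1$ and $\|D_{S_j}x_j\|_1>1/10$. Put $v_j=D_{S_j}^T\operatorname{sign}(D_{S_j}x_j)$. Disjointness gives, for all $x$ and all index sets $I$,
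$$\sum_i|\langle v_i,x\rangle|\le f(x),\qquad\Big\|\sum_{i\in I}v_i\Big\|^2\le\kappa^2s|I|. \tag{13}$$
Apply Lemma 2 with $J$ equal to all rows, and let $\Psi$ consist of the two blocks. We first show that many of the values $\langle v_i,x\rangle$ can be prescribed with $x\in\ker\Psi$ and $f(x)$ small.

Put $H=[x_1,\dots,x_L]$ and $W_{ij}=\langle v_i,x_j\rangle$. Then $\operatorname{tr}W\ge L/10$, and (13) gives $\|W\|_F^2\le L$. Let $\Pi$ be the orthogonal projection onto $\ker(\Psi H)$, which has codimension at most $2\kappa k$. Then
$$\operatorname{tr}(W\Pi)\ge L/10-\sqrt{2\kappa kL}\ge L/20.$$
So the singular values of $W\Pi$ have sum at least $L/20$ and sum of squares at most $L$. By Cauchy–Schwarz, at least $L/1600=8\kappa k$ of them are at least $1/40$.

Hence $W\Pi W^T\succeq P/1600$ for an orthogonal projection $P$ of rank $8\kappa k$. By (F7), there is a set $I$ of $2\kappa k$ rows on which $W\Pi$ has a right inverse of norm at most $3200$. For each $y\in\mathbb R^I$, we can therefore find $u\in\ker(\Psi H)$ with $(Wu)_I=y$ and $\|u\|\le3200\|y\|$. The vector $x=Hu$ satisfies
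$$\Psi x=0,\qquad\langle v_i,x\rangle=y_i\ \ (i\in I),\qquad f(x)\le\|u\|_1\le C\sqrt{\kappa k}\,\|y\|. \tag{14}$$

Partition $I$ into groups $I_l$, one for each row $l$ of $\Psi$. Give $\kappa$ indices to each row of $\Psi_0$ and one index to each row of $\Psi_1$. Add $\frac1{10}\sum_{i\in I_l}v_i^T$ to row $l$, and then divide the first $k$ rows by $\kappa$. Call the result $A$, and take $\rho=\kappa$.

By (13), $\|\Psi x\|_1\le|Ax|_\kappa+f(x)/10$, so Lemma 2 gives (a). Since $\|D\|_F^2\le\kappa^2p$,
$$\|A\|_F^2\le C(sp/k+\kappa^3sk)\le Csp/k, \tag{15}$$
which is (b). For (c), apply (14) with $y_i$ equal to ten times the $l$-th entry of $z$ for each $i\in I_l$.

If $D$ has independent rows, every singleton is heavy and $L\le r$, so we can use Case 2 with singletons. The factor $s$ then disappears from (13), and (15) needs only $p\ge C\kappa^3s\log^2p$. $\square$

**Proof of Theorem 4.** Let $\Phi$ be $\gamma A$ padded with zero rows, where $\gamma^2=c_0nk/s$. By (b), $\|\Phi\|_F^2\le np$ for a suitable $c_0$. The zero rows do not affect (1), so we discard them and their noise. Take $\lambda=\Delta\gamma/\rho$.

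Compare any solution $\theta^*+h$ with a point $\theta^*+x$. We have
$$f(\theta^*+h)\ge f(\theta^*)+f(h)-2\omega(h),\qquad f(\theta^*+x)\le f(\theta^*)+f(x).$$
Therefore
$$\frac{\|\Phi h-\epsilon\|^2}{2\lambda}+f(h)-2\omega(h)\le Q:=\frac{\|\Phi x-\epsilon\|^2}{2\lambda}+f(x).$$
By (a) and Cauchy–Schwarz,
$$f(h)\ge5\omega(h)-\frac5\gamma\Big(|\epsilon|_\rho+\sqrt{(\rho^2+\kappa)k}\ \|\Phi h-\epsilon\|\Big).$$
Combine these inequalities and maximize over the value of $\|\Phi h-\epsilon\|$. Since $\rho+\kappa/\rho=\kappa+1$, we get
$$3\omega(h)\le Q+\frac{5|\epsilon|_\rho}\gamma+\frac{25\Delta(\kappa+1)k}{2\gamma}.$$

If $\rho=1$, take $x=0$, so that $Q=\|\epsilon\|^2/(2\Delta\gamma)$. Otherwise take $x$ from (c) with $z=\epsilon/\gamma$, so that $Q=f(x)$. In both cases, each term on the right has $L^2$ norm at most $C\Delta\kappa k/\gamma$. Since $\omega(h)\ge\sqrt{\kappa s}\,\|h\|$,
$$\mathbb E\sup_{\hat\theta}\|h\|^2\le\frac{C\Delta^2\kappa k^2}{s\gamma^2}\le\frac{C\Delta^2\kappa s\log p}n.\qquad\square$$

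**Proof of Theorem 5.**

*Step 1: the dictionary.* Let $b=\lfloor\kappa/13\rfloor$ and $\ell=\lfloor c_1b\rfloor\ge1$, where $c_1$ is a small absolute constant. There is an orthogonal $O\in\mathbb R^{b\times b}$ all of whose $\ell\times\ell$ submatrices have norm at most $1/2$.

Indeed, a Haar matrix satisfies $\mathbb P(|u^TOv|>1/4)\le2e^{-b/32}$ for fixed unit vectors $u,v$. The $1/4$-nets of the $\ell$-sparse unit spheres give at most $(9eb/\ell)^{2\ell}$ pairs. The norm of a submatrix is at most twice the maximum over its nets, so a union bound suffices.

Let $D$ be block diagonal, with $q=\lfloor p/(2b)\rfloor\ge2s$ copies of $D_0$ and an identity matrix on the remaining coordinates, where
$$D_0=\begin{bmatrix}I&-\sqrt b\,O\\0&10b\,I\end{bmatrix},\qquad D_0^{-1}=\begin{bmatrix}I&O/(10\sqrt b)\\0&I/(10b)\end{bmatrix}.$$
Since $\|D_0\|\le11b$ and $\|D_0^{-1}\|\le1.1$, the condition number is at most $\kappa$.

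Write the coordinates of a block as $(x,y)$. The vector $\vartheta_j=(\sqrt b\,Oe_j,e_j)$ satisfies $D_0\vartheta_j=(0,10be_j)$. Put $\alpha=\Delta/(30\sqrt n)$. Let $\Theta$ be the finite set of signals that have the form $\pm\alpha\vartheta_j$ in each of $s$ blocks and vanish elsewhere. These signals satisfy $\|D\theta^*\|_0=s$.

*Step 2: reductions.* Fix $\lambda>0$. Solutions obey $\lambda f(\hat\theta)\le\|c\|^2/2$, and limits of solutions are solutions. By the reverse Fatou lemma, $\max_{\theta^*\in\Theta}\mathbb E\sup_{\hat\theta}\|h\|^2$ is upper semicontinuous in $\Phi$. It therefore suffices to bound it from below on a dense set of admissible matrices.

By (F8), applied to $X=\Phi D^{-1}$, we may assume that $\hat\beta=D\hat\theta$ is unique for every $c$. It is then continuous in $c$. The scaled residual $\nu=(c-\Phi\hat\theta)/\lambda$ is the projection of $c/\lambda$ onto $\{\nu:\|X^T\nu\|_\infty\le1\}$. The column $X_i$ satisfies $X_i^T\nu=\operatorname{sign}\hat\beta_i$ whenever $\hat\beta_i\ne0$.

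Let $[\Phi_x,\Phi_y]$ be the columns of $\Phi$ in a given block. At least half of the blocks have
$$\|[\Phi_x,\Phi_y]\|_F^2\le2np/q\le8nb.$$
Select $s$ such blocks. In each, choose $j$ with $\|\Phi_ye_j\|^2\le8n$, and place the signal $\zeta\alpha\vartheta_j$, where the signs $\zeta$ are independent and uniform.

Fix one selected block and condition on the other signs. Let $h_{\rm blk}$ be the error in this block. It suffices to show that $\mathcal R:=\mathbb E\|h_{\rm blk}\|^2\ge c_0\Delta^2b/n$.

*Step 3: the true component is often missed.* Write $v=\Phi\vartheta_j=v_x+v_y$, where $v_x=\sqrt b\,\Phi_xOe_j$ and $v_y=\Phi_ye_j$. The columns of $\Phi_x$ and the vector $v/(10b)$ are columns of $X$. Hence
$$|v_x^T\nu|\le\sqrt b\,\|Oe_j\|_1\le b,\qquad|v^T\nu|\le10b.$$
Moreover, $\zeta v^T\nu=10b$ whenever $\zeta\hat y_j>0$.

Let $\mu(t)$ be the expectation of $\nu$ when the signal in this block is $t\vartheta_j$. By (F1) and (F2), $\mu'(t)=\Gamma v$, where $\Gamma=\mathbb E\nabla_c\nu=\Delta^{-2}\mathbb E[\nu\epsilon^T]$ is symmetric. This symmetry gives
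$$v_y^T\mu'(t)=v^T\Gamma v_y=\Delta^{-2}\,\mathbb E\big[(v^T\nu)(\epsilon^Tv_y)\big]\le\frac{10b\|v_y\|}\Delta\le\frac b\alpha.$$
Integrating over $[-\alpha,\alpha]$ and using $|v_x^T\nu|\le b$, we obtain
$$\mathbb E[\zeta v^T\nu]=\tfrac12v^T\big(\mu(\alpha)-\mu(-\alpha)\big)\le2b.$$
The left side is at least $10b\,\big(2\,\mathbb P(\zeta\hat y_j>0)-1\big)$. Thus
$$\mathbb P(\zeta\hat y_j\le0)\ge2/5. \tag{16}$$

*Step 4: a miss with few active coefficients has a large error.* Let $\mathcal A$ be the number of nonzero entries of $\hat\beta$ in the block. Suppose that $\zeta\hat y_j\le0$ and $\mathcal A<\ell$. Then $z=\hat x-\sqrt b\,O\hat y$ and $y'=\hat y-y^*$ are both $\ell$-sparse, and $\|y'\|\ge\alpha$. Since $\hat x-x^*=z+\sqrt b\,Oy'$, the choice of $O$ gives
$$\|h_{\rm blk}\|^2\ge\|z\|^2-\sqrt b\,\|z\|\,\|y'\|+b\|y'\|^2\ge\tfrac34b\alpha^2. \tag{17}$$

*Step 5: many active coefficients also give a large error.* If $\hat\beta_i(c)\ne0$, the optimality conditions give $\hat\beta(c+tX_i)=\hat\beta(c)+te_i$ for small $|t|$. So for every $c$, the continuous function $t\mapsto\hat\beta_i(c+tX_i)$ has slope one wherever it is nonzero. It is therefore Lipschitz, with derivative $\mathbf 1\{\hat\beta_i\ne0\}$ almost everywhere.

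Gaussian integration by parts in the direction $X_i$ gives $\mathbb E[\hat\beta_iX_i^T\epsilon]=\Delta^2\,\mathbb P(\hat\beta_i\ne0)$. Sum this over the block. Since $\theta^*$ is independent of $\epsilon$,
$$\Delta^2\,\mathbb E\mathcal A=\mathbb E\big\langle h_{\rm blk},[\Phi_x,\Phi_y]^T\epsilon\big\rangle\le\Delta\sqrt{8nb\,\mathcal R}. \tag{18}$$

Combining (16), (17) and (18) with Markov's inequality,
$$\frac25\le\mathbb P\big(\|h_{\rm blk}\|^2\ge\tfrac34b\alpha^2\big)+\mathbb P(\mathcal A\ge\ell)\le\frac{4\mathcal R}{3b\alpha^2}+\frac{\sqrt{8nb\,\mathcal R}}{\Delta\ell}.$$
Since $\alpha^2=\Delta^2/(900n)$ and $\ell\ge c_1b/2$, this forces $\mathcal R\ge c_0\Delta^2b/n$. Summing over the $s$ selected blocks and averaging over the signs shows that some $\theta^*\in\Theta$ has risk at least $c_0\Delta^2\kappa s/n$. $\square$
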